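\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Factorial Cumulants and the Look-Elsewhere Effect:\\
High-Threshold Convergence in One Dimension\\
and the $u^{4/3}$ Law for Gaussian Templates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search for a bump of unknown position is calibrated by the probability that the largest background fluctuation $M_0$ stays below a threshold $u$. Formally,
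\[
 \log\Pr(M_0\le u)=-\kappa_1+\frac{\kappa_2}{2}-\frac{\kappa_3}{6}+\cdots,
\]
where $\kappa_n$ are the factorial cumulants of the number of maxima above $u$. The first term is the Poisson approximation. The next terms are used as corrections, although the series has not been known to converge.

We consider a one-dimensional matched filter in Gaussian white noise, with a template that is analytic and exponentially decaying in a strip. We prove that the series converges above a threshold that depends on the template but not on the search length $T$. No threshold works for all such templates.

For the Gaussian template we also find the rate of convergence. As $u\to\infty$, uniformly for $T\ge u^2$,
\[
 \limsup_{n\to\infty}\Big(\frac{|\kappa_n|}{n!}\Big)^{1/n}
 =\exp\Big[-\Big(\frac{9\pi}{8}\Big)^{1/3}u^{4/3}\,(1+o(1))\Big],
\]
and the upper bound holds for every $T$. The same law, with an explicit constant, holds for a Gaussian resolution convolved with a line shape that has exponential tails and no Gaussian spectral decay of its own. The rate is much slower than the $e^{-u^2/2}$ suggested by isolated peaks. It is set by fluctuations in which the field rises to a long plateau carrying a minute ripple.
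\end{abstract}

\section{Introduction}

In a resonance search the signal template is moved across a range of masses and the largest local significance is recorded. Turning that number into a global $p$-value requires the distribution of the maximum of a correlated noise field. This is the look-elsewhere problem. Its standard treatment keeps only the mean number of high excursions \cite{Davies,GV}.

The mean is not enough when a weak signal competes with noise peaks elsewhere in the range. In his study of the greedy bump bias, Dorigo \cite{Dorigo} therefore expands the probability of finding no competing peak in factorial cumulants. For the number $N_u$ of maxima above $u$, the expansion reads
\begin{equation}
 \log\Pr(N_u=0)=\sum_{n\ge1}\frac{(-1)^n\kappa_n(u)}{n!}.
 \label{eq:series}
\end{equation}
For a Gaussian template he finds that three terms reproduce the simulations. He states the identity conditionally, since it evaluates a power series at a point that may lie outside its disc of convergence.

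Two questions follow. Is Eq.~\eqref{eq:series} true, on a range of thresholds that does not shrink as the search grows? If so, what is the small parameter of the expansion?

Our first result, Theorem~\ref{thm:conv}, answers the first question for one-dimensional searches with a template that is analytic and exponentially decaying in a strip. Above a template-dependent threshold, the series converges for every search length. Proposition~\ref{prop:div} shows that the dependence on the template cannot be removed.

For the second question one might expect each order to gain a factor of roughly $e^{-u^2/2}$, the price of one more high peak. This is false. Theorem~\ref{thm:rate} shows that for a Gaussian template, at high threshold and for search lengths $T\ge u^2$, the gain per order is
\[
 \exp\big[-(c_*+o(1))\,u^{4/3}\big],\qquad c_*=(9\pi/8)^{1/3}\simeq1.523 .
\]
Many maxima can share the cost of lifting the field, and each of them then costs only $c_*u^{4/3}$. The main work is to prove that no arrangement of maxima is cheaper.

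Section~\ref{sec:related} describes earlier work, and Sec.~\ref{sec:picture} gives the heuristic behind the exponent $4/3$. Section~\ref{sec:model} sets up the model. Convergence is proved in Sec.~\ref{sec:conv} and the rate in Sec.~\ref{sec:rate}. Section~\ref{sec:concl} discusses the limits of the results. Appendix~\ref{app} proves the auxiliary Gaussian estimates.

\section{Related work}
\label{sec:related}

\subsection{Series for the distribution of the maximum}

Expansions of the form \eqref{eq:series} go back to Stratonovich \cite{Strat}, and their truncations are used in first-passage problems \cite{VSS}. They differ from the Rice series, which expands the probability itself in factorial moments. Aza\"is and Wschebor proved convergence of the Rice series for a class of analytic covariances \cite[Ch.~5]{AW}. That requires only an upper bound on a generating function, and the number of terms needed grows with the search length. Convergence of the cumulant series requires the generating function to have no complex zeros in a disc.

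\subsection{Cumulants of fixed order}

The Poisson limit for high maxima, and the exponential smallness of the probability of a double excursion, are classical \cite{Piterbarg,AW}. Beliaev and Hegde \cite{BH} give a recent treatment of high local maxima of smooth fields. The large-volume asymptotics of each moment or cumulant of the number of zeros or critical points were obtained by Ancona and Letendre \cite{AL}, Gass \cite{Gass}, and Ancona, Gass, Letendre and Stecconi \cite{AGLS}. These results treat one order at a time and do not sum the series.

\subsection{Overcrowding of zeros}

Basu, Dembo, Feldheim and Zeitouni \cite{BDFZ} proved exponential concentration for real zeros by combining Jensen's formula with fractional moments. We use that idea in Lemma~\ref{lem:basic}(e), and again in Sec.~\ref{sec:upper}. The link between many zeros and an unusually small function underlies the overcrowding estimates of Krishnapur \cite{Krish} and Priya \cite{Priya}. Small deviations of smooth stationary processes are studied in \cite{AILZ}. Obstacle problems enter the theory of complex Gaussian zeros in the work of Nishry and Wennman \cite{NW}. The one we use is the partial balayage of Gustafsson and Sakai \cite{GS}, and our reflection argument is the moving-plane method familiar in that theory.

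\subsection{Position of the present work}

The formal series \eqref{eq:series} is not new. Neither are two devices used in Sec.~\ref{sec:conv}: Boolean cumulants \cite{SW} and an induction on ratios of partition functions in the manner of Dobrushin \cite{Dob}. Our contributions are the convergence of the series uniformly in the search length, and its sharp rate. We have not found either in the literature.

\section{Isolated peaks and rippled plateaus}
\label{sec:picture}

This section is heuristic, and no proof depends on it. Take a template proportional to $e^{-x^2}$, so that the field has spectral density $\Lambda e^{-\xi^2/2}$. By the cost of an event we mean minus the logarithm of its probability.

An isolated peak of height $u$ costs $u^2/2$. Lifting the field to height $u$ over a long interval costs $u^2/(2\Lambda)$ per unit length. The component of the field at frequency $\omega$ has amplitude about $e^{-\omega^2/4}$. It becomes visible as a ripple if all lower frequencies are reduced to the same amplitude, which costs
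\[
 \int_{-\omega}^{\omega}\frac{\omega^2-\xi^2}{4}\,\frac{d\xi}{2\pi}=\frac{\omega^3}{6\pi}
\]
per unit length. The ripple has $\omega/(2\pi)$ maxima per unit length. The cost per maximum is thus $\omega^2/3+\pi u^2/(\Lambda\omega)$. Its minimum is $\omega_*^2$, attained at
\begin{equation}
 \omega_*=\Big(\frac{3\pi u^2}{2\Lambda}\Big)^{1/3}.
 \label{eq:omega}
\end{equation}
If each maximum is given a weight $z$, plateaus should take over when $\log|z|$ exceeds $\omega_*^2$. We will show that, to leading order, this is where $\E z^{N_u}$ first vanishes.

\section{Gaussian template model and the count of maxima}
\label{sec:model}

\subsection{Matched-filter field}

Let $s$ be a real template with $\int s^2=1$ and let $W$ be a two-sided Brownian motion. The background-only field is
\[
 Z(t)=\int s(t-x)\,dW(x).
\]
It is stationary, with unit variance and spectral density $|\hat s|^2$, where $\hat s(\xi)=\int s(x)e^{-i\xi x}dx$. We use two assumptions.

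\begin{itemize}
\item[(A)] \emph{Analytic template.} For some $a,w>0$, $s$ extends analytically to $|\operatorname{Im}\zeta|<w$ and satisfies $|s(x+iy)|\le Ce^{-a|x|}$ there.
\item[(B)] \emph{Gaussian resolution.} $s(x)\propto\int e^{-(x-x')^2/(2\sigma^2)}\mu(dx')$, where $\mu$ is a probability measure with $\int e^{a|x|}d\mu<\infty$ for some $a>0$, and
\begin{equation}
 \int_0^\omega\log|\hat\mu(\xi)|\,d\xi=o(\omega^3),\qquad\omega\to\infty .
 \label{eq:H}
\end{equation}
\end{itemize}
Assumption (B) implies (A). It covers the pure Gaussian, a mixture of two concentric Gaussians, and a Gaussian convolved with an exponential tail. It also covers every $\mu$ of bounded support, because then $\log|\hat\mu(\xi)|/(1+\xi^2)$ is integrable by Cartwright's theorem.

\subsection{Generating function}

For a closed interval $I$, let $N_u(I)$ be the number of local maxima of $Z|_I$ with height above $u$. An endpoint counts if it is a one-sided maximum. We write $N_u=N_u([0,T])$ and $M_0=\max_{[0,T]}Z$. Then $N_u=0$ exactly when $M_0\le u$. The remote count of \cite{Dorigo} is slightly different: it removes a tagged maximum and counts every endpoint above $u$.

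The factorial cumulants are defined near $z=1$ by
\[
 G(z)=\E z^{N_u},\qquad \log G(z)=\sum_{n\ge1}\frac{\kappa_n}{n!}(z-1)^n .
\]
By Lemma~\ref{lem:basic}(e) below, $G$ is entire. The radius of convergence of this series is therefore the distance from $1$ to the nearest zero of $G$. Equation~\eqref{eq:series} is its value at $z=0$.

\subsection{Preliminary estimates}

A \emph{unit cell} is an interval $[j,j+1]$ with $j$ an integer. The letters $c,C$ denote positive constants that may depend on the template, but never on $u$ or on the interval searched.

Let $Y_j=\sup_{0\le x\le1}|W(j+x)-W(j)|$. These variables are independent and have all exponential moments. By convexity of $b\mapsto\log\E e^{bY_j}$,
\begin{equation}
 \E\exp\sum_jb_j(1+Y_j)\le\exp\Big(C_{\bar b}\sum_jb_j\Big)\qquad\text{if }0\le b_j\le\bar b .
 \label{eq:Y}
\end{equation}
Integration by parts on each unit cell gives, under (A),
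\begin{equation}
 |Z'(x+iy)|\le C\sum_jY_je^{-a|x-j|},\qquad|y|\le w/2,
 \label{eq:env}
\end{equation}
and likewise for $Z$, $Z''$ and $Z'''$. Under (B), Eq.~\eqref{eq:env} holds for all $y$ with the additional factor $(1+y^2)e^{y^2/(2\sigma^2)}$.

On a compact interval, let $\|f\|$ be the largest of the sup norms of $f,f',f''$. Call $f$ \emph{degenerate} if it has a critical point where $f=u$ or $f''=0$, or if $f=u$ or $f'=0$ at an endpoint. The \emph{margin} $\mar(f)$ is the distance from $f$ to this closed set. Off that set, the numbers of interior and endpoint maxima above $u$ are locally constant. They are therefore unchanged by a perturbation of norm less than $\mar(f)$.

\begin{lemma}
\label{lem:basic}
Assume (A). There is $\delta_0\in(0,1/3]$ such that the following hold for large $u$.
\begin{enumerate}
\item[(a)] The probability that $Z$ reaches $u$ in each of $k$ given unit cells is at most $e^{-cu^2k}$.
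\item[(b)] $\Pr(N_u(I)\ge1)\le C(1+|I|)e^{-u^2/2}$ and $\Pr(N_u(I)\ge2)\le C(1+|I|)^2e^{-(1+\delta_0)u^2/2}$.
\item[(c)] On an interval of length $K\ge1$, $\Pr(\mar(Z)\le\eta)\le CK\eta^{1/4}$ for all $\eta>0$.
\item[(d)] For each integer $m\ge1$ there is $v_m>0$ with the following property. If $0<\alpha<1$, $t_1,\dots,t_k$ are distinct points of a lattice of spacing $1/m$, and $g$ is deterministic, then
\[
 \E\prod_{i=1}^k|Z'(t_i)+g(t_i)|^{-\alpha}\le\big(C_\alpha v_m^{-\alpha/2}\big)^k .
\]
Under (B) with $\sigma^2=1/2$, $\log(1/v_m)\le(\pi^2/6+o(1))m^2$ as $m\to\infty$.
\item[(e)] Let $F$ be a finite union of unit cells and $N'(F)$ the number of zeros of $Z'$ in $F$. For $R>1$, $\E R^{N'(F)}\le e^{C_R|F|}$. Under (B) one may take $C_R=CR^8$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}.

\section{Convergence of the cumulant series}
\label{sec:conv}

\begin{theorem}[Convergence for every search length]
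\label{thm:conv}
Assume (A). There is $\delta>0$ such that, for every $\varrho\ge1$, all $u\ge u_0(s,\varrho)$ and all $T>0$,
\begin{equation}
 \sum_{n\ge2}\frac{|\kappa_n|}{n!}\varrho^n\le(1+T)\,e^{-(1+\delta)u^2/2}.
 \label{eq:conv}
\end{equation}
In particular Eq.~\eqref{eq:series} holds, and for every $m\ge1$,
\[
 \boxed{\;\Big|\log\Pr(M_0\le u)-\sum_{n=1}^m\frac{(-1)^n\kappa_n}{n!}\Big|
 \le(1+T)\,e^{-(1+\delta)u^2/2}\varrho^{-m-1}.\;}
\]
\end{theorem}

\subsection{From real moments to a zero-free disc}

Call a function $R=R(u)>1$ \emph{subcritical} if
\[
 \sup_I\frac{\log\E R^{N_u(I)}}{1+|I|}\longrightarrow0\qquad(u\to\infty).
\]
Every constant $R$ is subcritical. To see this, split $N_u(I)=\sum_jN_j$ over the unit cells that meet $I$, and expand $\prod_j[1+(R^{N_j}-1)]$. A product of $k$ factors $R^{N_j}-1$ vanishes unless $Z$ reaches $u$ in all $k$ cells. By Cauchy--Schwarz and Lemma~\ref{lem:basic}(a,e), its mean is at most $(C'_Re^{-cu^2/2})^k$. Hence $\E R^{N_u(I)}\le(1+C_R'e^{-cu^2/2})^{|I|+2}$.

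The next proposition turns subcriticality into the absence of zeros. Its exponent $p$ may be arbitrarily close to one, which is what makes a sharp rate possible.

\begin{proposition}[Zero-free disc]
\label{prop:disc}
Assume (A), and let $R(u)^p$ be subcritical for some fixed $p>1$. For large $u$ and all $T>0$, $G$ has no zero in $|z|\le R(u)$, and $|\log G|\le1+T$ there.
\end{proposition}

\begin{proof}
We first fix a large length $K$ and then take $u$ large. If $T<2K$, H\"older's inequality gives
\[
 |G(z)-1|\le2\,\|R^{N_u}\|_p\Pr(N_u\ge1)^{1-1/p}\to0,
\]
which suffices. Otherwise divide $[0,T]$ into $q\ge2$ equal \emph{blocks} of length between $K$ and $2K$.

Let $X_j$ be the contribution to $Z$ of the noise in block $j$. The noise on the two outer half-lines is assigned to blocks $1$ and $q$. The $X_j$ are independent and sum to $Z$. Write $\|f\|_i$, $\mar_i(f)$ and $N_i(f)$ for the norm, the margin and the number of maxima above $u$ in block $i$. Endpoint maxima are counted only at $0$ and $T$, so $N_u=\sum_iN_i(Z)$ almost surely.

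\medskip\noindent\textit{Defects.}\quad
Put $\eta_d=e^{-a(d-1)K/2}$ and $\tau_r=4\sum_{d>r}\eta_d$. If $|i-j|=d\ge2$, the argument for \eqref{eq:env} gives $\E\|X_j\|_i\le C\eta_d^2$. Therefore
\begin{equation}
 \Pr(\|X_j\|_i>\eta_d)\le C\eta_d .
 \label{eq:infl}
\end{equation}
For $r\ge1$ let $Z_{i,r}=\sum_{|j-i|\le r}X_j$. We say that the \emph{defect} $(i,r)$ occurs if at least one of the following holds:
\begin{itemize}
\item $\mar_i(Z_{i,r})\le\tau_r$;
\item $\|X_j\|_i>\eta_{r+1}$ for some $j$ with $|j-i|=r+1$;
\item $r=1$ and $Z_{i,1}$ reaches $u-\tau_1$ in block $i$.
\end{itemize}
This event depends only on the blocks within distance $r+1$ of $i$, which form its \emph{support}. By \eqref{eq:infl}, $\|Z-Z_{i,r}\|_i\le\tau_r/2$ outside an event of probability $C\tau_r$. By Lemma~\ref{lem:basic}(c), the first two alternatives then have probability at most $CKe^{-arK/8}$. The probability of the third tends to zero as $u\to\infty$. So for large $K$, and then large $u$,
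\[
 \Pr\big((i,r)\text{ occurs}\big)\le\lambda^r,\qquad\lambda=e^{-aK/10}.
\]

A \emph{cut} is the boundary between two consecutive blocks. An occurring defect \emph{crosses} the cut if its support contains both blocks. For an interval $J$ of $m\ge2$ blocks, let $\mathcal X_J$ be the event that every cut inside $J$ is crossed by a defect supported in $J$.

On $\mathcal X_J$ these supports cover $J$. In a minimal subcover, ordered from left to right, alternate members are disjoint. So there are occurring defects with disjoint supports that cover at least $m/2$ blocks. A support has at most $5r$ blocks, hence their radii sum to at least $m/10$. Independence gives, for small $\lambda$,
\begin{equation}
 \Pr(\mathcal X_J)\le\lambda^{m/20}\prod_{i\in J}\prod_{r\ge1}(1+\lambda^{r/2})\le(2\lambda^{1/20})^m .
 \label{eq:cover}
\end{equation}

\medskip\noindent\textit{Local counts.}\quad
For an interval of blocks $J$ put $Z_J=\sum_{j\in J}X_j$. For $i\in J$, let $r_i+1$ be the distance from $i$ to the nearest block outside $J$. If there is no such block, set $r_i=\infty$ and $\tau_\infty=0$. Define
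\[
 n(J)=\sum_{i\in J:\,r_i\ge1}N_i(Z_J)\,\mathbf 1\{\mar_i(Z_J)>\tau_{r_i}/2\}.
\]
This depends only on the noise in $J$.

Consider the event that $\|X_j\|_i\le\eta_{|i-j|}$ whenever $i\in J$, $j\notin J$ and $|i-j|\ge2$. It is independent of the noise in $J$, and by \eqref{eq:infl} its probability is at least $1/2$ for large $K$. On this event $\|Z-Z_J\|_i\le\tau_{r_i}/2$ whenever $r_i\ge1$. So $n(J)\le N_u(J)$, where $J$ is identified with the union of its blocks. Consequently
\begin{equation}
 \E\Psi(n(J))\le2\,\E\Psi(N_u(J))\qquad\text{for every nondecreasing }\Psi\ge0 .
 \label{eq:dom}
\end{equation}

Now split $J$ at every cut that is not crossed by a defect supported in $J$. Let $\nu(J)$ be the sum of $n(J')$ over the resulting pieces $J'$. Again $\nu(J)$ depends only on the noise in $J$. It vanishes if $J$ is a single block.

We claim that $\nu([1,q])=N_u$ almost surely. This is clear if there is only one piece. Otherwise let $J'$ be a piece, $i\in J'$, and compute $r=r_i$ relative to $J'$. No defect $(i,r')$ with $r'\ge\max(r,1)$ occurs, since it would cross an end of $J'$. If $r\ge1$, it follows that $\mar_i(Z_{i,r})>\tau_r$, and that both $Z$ and $Z_{J'}$ lie within $\tau_r/2$ of $Z_{i,r}$ on block $i$. So block $i$ contributes exactly $N_i(Z)$ to $n(J')$. If $r=0$, it follows that $Z<u-\tau_1/2$ on block $i$, so $N_i(Z)=0$. This proves the claim.

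\medskip\noindent\textit{Boolean cumulants.}\quad
Let $g(J)=\E z^{\nu(J)}$. With $\mathcal P$ running over the partitions of $J$ into intervals, define
\[
 \beta(J)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}\prod_{J'\in\mathcal P}g(J').
\]
M\"obius inversion on the set of cuts gives $g(J)=\sum_{\mathcal P}\prod_{J'\in\mathcal P}\beta(J')$. A single block has $\beta=1$.

Let $J$ have $m\ge2$ blocks and put $\nu_{\mathcal P}=\sum_{J'\in\mathcal P}\nu(J')$. By independence, $\prod_{J'\in\mathcal P}g(J')=\E z^{\nu_{\mathcal P}}$. If some cut is crossed by no defect supported in $J$, then adding it to $\mathcal P$ or removing it does not change $\nu_{\mathcal P}$. The terms of the alternating sum then cancel in pairs. Hence
\begin{equation}
 \beta(J)=\E\Big[\mathbf 1_{\mathcal X_J}\sum_{\mathcal P}(-1)^{|\mathcal P|-1}z^{\nu_{\mathcal P}}\Big].
 \label{eq:beta}
\end{equation}
Every $\nu_{\mathcal P}$ is at most $\nu^*=\max_{\mathcal P'}\sum_{J'\in\mathcal P'}n(J')$. For large $u$, subcriticality gives $\E R^{pN_u(J')}\le2^{m'}$ for every interval $J'$ of $m'$ blocks. Summing over $\mathcal P'$ and using independence and \eqref{eq:dom}, we get $\E R^{p\nu^*}\le8^m$. H\"older's inequality and \eqref{eq:cover} now give, for $|z|\le R$ and $K$ large,
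\[
 |\beta(J)|\le2^m\,8^m\,(2\lambda^{1/20})^{(1-1/p)m}\le8^{-m}.
\]

\medskip\noindent\textit{Induction.}\quad
Put $g_k=g([1,k])$ and $g_0=1$. Separating the last interval of each partition gives
\begin{equation}
 g_k=g_{k-1}+\sum_{m=2}^k\beta([k-m+1,k])\,g_{k-m}.
 \label{eq:rec}
\end{equation}
If $|g_j/g_{j-1}|\ge1/2$ for all $j<k$, then $|g_k/g_{k-1}-1|\le\sum_{m\ge2}8^{-m}2^{m-1}=1/24$. So this bound holds for all $k$. It follows that $G=g_q\ne0$, and that $\log G=\sum_k\log(g_k/g_{k-1})$ has modulus at most $q\le T$.
\end{proof}

\subsection{Size of the remainder}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Apply the preceding construction with the constant $R=1+2\varrho$, for $|z-1|\le2\varrho$. Every $p$ is now allowed. Choose it so that
\[
 1-2/p>2/3,\qquad(1-2/p)(1+\delta_0)>1+\delta_0/2 .
\]
The binomial theorem gives
\[
 |z^\nu-1|\le R^\nu\mathbf 1\{\nu\ge1\},\qquad|z^\nu-1-\nu(z-1)|\le R^\nu\mathbf 1\{\nu\ge2\}.
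\]
If $\nu^*\ge2$, then either one subinterval of $J$ has $n\ge2$, or two disjoint ones have $n\ge1$. By \eqref{eq:dom}, independence and Lemma~\ref{lem:basic}(b),
\[
 \Pr(\nu^*\ge1)\le C_Km^3e^{-u^2/2},\qquad\Pr(\nu^*\ge2)\le C_Km^6e^{-(1+\delta_0)u^2/2}.
\]

The signs in \eqref{eq:beta} sum to zero, so we may replace $z^{\nu_{\mathcal P}}$ there by $z^{\nu_{\mathcal P}}-1$. Let $\beta_1(J)$ be the same expression with $\nu_{\mathcal P}$ in place of $z^{\nu_{\mathcal P}}$; it does not depend on $z$. Apply H\"older's inequality with exponent $p$ for $R^{\nu^*}$ and for $\mathbf 1_{\mathcal X_J}$. For large $K$, and then large $u$, it gives
\[
 |\beta(J)|\le8^{-m}e^{-u^2/3},\qquad|\beta(J)-(z-1)\beta_1(J)|\le8^{-m}e^{-(1+\delta_0/2)u^2/2}.
\]
By \eqref{eq:rec}, $|g_k/g_{k-1}-1|\le e^{-u^2/3}$. Inserting this back into \eqref{eq:rec} gives
\[
 \log(g_k/g_{k-1})=\sum_{m=2}^k\beta([k-m+1,k])+O(e^{-2u^2/3}).
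\]
Summing over $k$, we obtain on $|z-1|\le2\varrho$
\begin{equation}
 |\log G|\le C(1+T)e^{-u^2/3},\qquad|\log G-b\,(z-1)|\le C(1+T)e^{-(1+\delta_0/2)u^2/2},
 \label{eq:small}
\end{equation}
with $b$ independent of $z$. For $T<2K$, the same H\"older estimates applied to $\E(z^{N_u}-1)$ give \eqref{eq:small} directly.

Cauchy's estimates now give \eqref{eq:conv} with $\delta=\delta_0/4$. Since $G>0$ on $[0,1]$, the value of the series at $z=0$ is the real logarithm of $G(0)=\Pr(M_0\le u)$.
\end{proof}

\subsection{Why the threshold depends on the template}

\begin{proposition}
\label{prop:div}
Fix $u>0$ and $T>0$. For large $\Omega$, the series \eqref{eq:series} diverges for the template $s(x)=c_\Omega e^{-x^2}\cos\Omega x$, which satisfies (A).
\end{proposition}

\begin{proof}
In this proof constants depend on $u$ and $T$ but not on $\Omega$. We have $Z(t)=\operatorname{Re}[e^{i\Omega t}V(t)]$ with $V(t)=c_\Omega\int e^{-(t-x)^2-i\Omega x}dW(x)$. As $\Omega\to\infty$, the processes $V$ are tight in $C[0,T]$ and their covariances converge. The limit is a centered Gaussian law, which charges every ball around zero. Hence $G(0)\ge c$.

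Rice's formula for upcrossings gives $\kappa_1\ge c\Omega$. Jensen's formula gives $16^{N_u-2}\le\max_{|\zeta|\le16T}|Z'(\zeta)|/|Z'(0)|$. The maximum has mean at most $e^{C\Omega}$, so $\log G(2)\le C\Omega$ by Cauchy--Schwarz.

Suppose the series converges. Then $f=\log G$ is analytic in $|z-1|<1$, with $f(1)=0$ and $\operatorname{Re}f\le C\Omega$. By Carath\'eodory's inequality, its Taylor coefficients are at most $C\Omega$ in modulus. Also $|f|\le C$ on $[1/2,1]$. So its Taylor polynomial of degree $\lceil\log_2\Omega\rceil$ is bounded by a constant on $[1/2,1]$. Markov's inequality for polynomials gives $\kappa_1=f'(1)\le C\log^2\Omega$, a contradiction.
\end{proof}

\section{The rate of convergence for Gaussian resolution}
\label{sec:rate}

Under (B), let
\[
 \Lambda=\Big(\int s\Big)^2,\qquad c_*=\Big(\frac{9\pi^2\sigma^2}{2\Lambda^2}\Big)^{1/3}.
\]
The pure Gaussian template has $\Lambda=2\sqrt\pi\,\sigma$, and so $c_*=(9\pi/8)^{1/3}$.

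\begin{theorem}[The $u^{4/3}$ law]
\label{thm:rate}
Assume (B). For every $\eps>0$, all $u\ge u_0(s,\eps)$, all $T>0$ and all $n\ge1$,
\begin{equation}
 \frac{|\kappa_n|}{n!}\le(1+T)\exp\big[-(1-\eps)c_*u^{4/3}n\big].
 \label{eq:kn}
\end{equation}
Moreover, as $u\to\infty$, uniformly for $T\ge u^2$,
\begin{equation}
 \boxed{\;\limsup_{n\to\infty}\Big(\frac{|\kappa_n|}{n!}\Big)^{1/n}=\exp\big[-(c_*+o(1))\,u^{4/3}\big].\;}
 \label{eq:rate}
\end{equation}
\end{theorem}

In Secs.~\ref{sec:flat}--\ref{sec:lower} we choose the unit of length so that $\sigma^2=1/2$. Then
\begin{equation}
 |\hat s(\xi)|^2=\Lambda e^{-\xi^2/2}|\hat\mu(\xi)|^2\le\Lambda,\qquad
 c_*u^{4/3}=\omega_*^2,\qquad\frac{u^2}{2\Lambda}=\frac{\omega_*^3}{3\pi},
 \label{eq:units}
\end{equation}
with $\omega_*$ as in Eq.~\eqref{eq:omega}.

\subsection{Real zeros force flatness}
\label{sec:flat}

An entire function that grows like $e^{y^2}$ must be small where its real zeros are dense. The next lemma makes this quantitative. Its part (iii) has no boundary term. That is essential, because for a plateau of length comparable to $\omega_*$ a boundary term could be as large as the bulk.

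Let $1\le\gamma\le2$ and let $t_1,\dots,t_n$ be distinct real numbers. Call $H:\C\to[0,\infty]$ \emph{admissible} if $H(\zeta)-\gamma|\zeta|^2/2+\sum_i\log|\zeta-t_i|$ extends to a superharmonic function. In terms of distributions, $\Delta H\le2\gamma-2\pi\sum_i\delta_{t_i}$.

We use the following standard result on partial balayage \cite{GS}. There is a smallest admissible function $h$. It has compact support, is continuous apart from logarithmic poles at the $t_i$, and satisfies
\begin{equation}
 \Delta h=2\gamma\,\mathbf 1\{h>0\}-2\pi\sum_i\delta_{t_i}.
 \label{eq:obst}
\end{equation}
Let $\varphi$ be the restriction of $h$ to $\R$, and let $E=\{x\in\R:\varphi(x)>0\}$.

\begin{lemma}
\label{lem:flat}
\begin{enumerate}
\item[(i)] From each $x\in E\setminus\{t_1,\dots,t_n\}$ there is a direction in which $\varphi(x\pm d)\ge\varphi(x)+d^2$ until one of the $t_i$ is reached.
\item[(ii)] If $k$ of the $t_i$ lie within $\sqrt k/4$ of $x$, then $\varphi(x)\ge k/2$. If none lies within distance $2$ of $x$, then $\varphi\le C(1+\varphi(x))$ on $[x-1,x+1]$.
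\item[(iii)] For every $\omega>0$,
\[
 \frac{\omega^2}{2}\,n\le\frac{\gamma\omega^3}{4\pi}|E|+\frac\omega\pi\int_E\varphi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By minimality, $h(x,y)$ is even in $y$. Fix $b>0$. On $\{y>b\}$ replace $h(x,y)$ by $\min[h(x,y),h(x,2b-y)]$. Both functions have Laplacian at most $2\gamma$, and they agree on $y=b$. By the gluing lemma for superharmonic functions, the new function is admissible. Hence $h(x,y)\le h(x,2b-y)$ for $y>b$. Since $b$ is arbitrary, $h$ is nonincreasing in $|y|$. In particular $\{h>0\}\subset E\times\R$.

(i) Near a point of $E$ other than the $t_i$, $h$ is smooth and $h_{yy}(x,0)\le0$. So $\varphi''\ge2\gamma\ge2$ there. Move in a direction in which the derivative of $\varphi$ is nonnegative. Since $E$ is bounded, some $t_i$ is reached.

(ii) Apply the Poisson--Jensen formula to $h\ge0$ on the disc of radius $e\sqrt k/4$ around $x$. It gives $\varphi(x)\ge k-\gamma e^2k/32\ge k/2$. The second statement is Harnack's inequality for a nonnegative function with $0\le\Delta h\le4$.

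(iii) The function $P(y)=\int h(x,y)\,dx$ is continuous and nonnegative. By \eqref{eq:obst}, $P''\le2\gamma|E|-2\pi n\,\delta_{\{y=0\}}$. Integrating against $(\eta-|y|)_+$ gives
\[
 P(\eta)+P(-\eta)-2P(0)\le2\gamma\eta^2|E|-2\pi\eta n .
\]
Drop $P(\pm\eta)$, put $\eta=\omega/2$, and multiply by $\omega/(2\pi)$.
\end{proof}

\subsection{No configuration is cheaper than a plateau}
\label{sec:upper}

\begin{proposition}
\label{prop:upper}
Assume (B). For every $\vartheta\in(0,1)$, the function $R(u)=\exp(\vartheta\omega_*^2)$ is subcritical.
\end{proposition}

\begin{proof}
Fix an interval $I$. Put $k=\lceil\sqrt u\rceil$, and call a unit cell \emph{dense} if it contains at least $k$ of the interior maxima counted by $N_u(I)$. Let $N_{\rm d}$ be the number of such maxima in dense cells. Let $\Xi$ be the number of unit cells meeting $I$ in which $Z$ reaches $u$. Then
\[
 N_u(I)\le N_{\rm d}+(k+2)\,\Xi .
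\]
Lemma~\ref{lem:basic}(a) gives $\E e^{b\Xi}\le(1+e^{b-cu^2})^{|I|+2}$ for $b\ge0$, and $k\omega_*^2=o(u^2)$. By H\"older's inequality, it is therefore enough to prove the statement with $N_{\rm d}$ in place of $N_u(I)$, for every $\vartheta<1$.

Fix $\vartheta'\in(\vartheta,1)$ and put $\omega^2=\vartheta'\omega_*^2$. Let $\eps\le\min(a,1/2)$ be small. Constants that multiply $\eps$ below do not depend on it, and $u$ is large in terms of $\eps$.

\medskip\noindent\textit{A majorant.}\quad
Define
\[
 B(x)=C_\eps\sum_j(1+Y_j)\exp\big[-\eps\sqrt{1+(x-j)^2}\big].
\]
By the version of \eqref{eq:env} valid under (B), we can choose $C_\eps$ so that $|Z'(x+iy)|\le B(x)e^{(1+\eps)y^2}$ on $\C$. Each exponent in the sum is concave and $\eps$-Lipschitz. Hence $|(\log B)'|\le\eps$ and $(\log B)''\le\eps^2$.

Suppose $N_{\rm d}>0$. In each dense cell, call the closed interval from its first to its last counted maximum a \emph{span}. Let $t_1,\dots,t_n$ be the zeros of $Z'$ in the spans. There is a minimum between any two maxima, so $n\ge(2-1/k)N_{\rm d}$. The function $(1+\eps)y^2+\log B(x)-\log|Z'(x+iy)|$ is admissible with $\gamma=1+2\eps$. It therefore dominates $h$, which gives
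\begin{equation}
 |Z'(x)|\le B(x)e^{-\varphi(x)},\qquad x\in\R .
 \label{eq:flat}
\end{equation}

\medskip\noindent\textit{The plateau.}\quad
Put $\ell=2\log u$, and let $F$ be the union of the unit cells on which $\varphi>\ell$. By Lemma~\ref{lem:flat}(ii), $\varphi\ge k/2>\ell$ within distance $\sqrt k/4-1$ of any dense cell. By (i), every component of $\{\varphi>\ell\}$ contains some $t_i$. So it contains a dense cell and has length at least $\sqrt k/2-1$.

Also by (i), every point of $E\setminus F$ lies within $\sqrt\ell$ of an endpoint of such a component. If $\varphi>\ell$ at that point, it lies within distance $1$ of an endpoint, and the Harnack bound in (ii) applies. Hence
\begin{equation}
 |E|\le(1+\eps)|F|,\qquad\varphi\le C\ell\ \text{ on }E\setminus F .
 \label{eq:EF}
\end{equation}
Every component of $F$ contains a dense cell, and therefore meets $I$.

Next we show that the field is high on all of $F$:
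\begin{equation}
 Z(x)\ge u-Cu^{-2}B(x),\qquad x\in F .
 \label{eq:high}
\end{equation}
If $x$ lies in a span, there is a maximum above $u$ in the same cell, and $\varphi>\ell$ between the two points. Then \eqref{eq:high} follows by integrating \eqref{eq:flat}. Otherwise follow the direction given by (i). The first $t_i$ reached is an end of a span, so $Z(t_i)>u$. By \eqref{eq:flat},
\[
 |Z(x)-Z(t_i)|\le B(x)e^{-\ell}\int_0^\infty e^{\eps r-r^2}dr\le Cu^{-2}B(x).
\]

Now combine Lemma~\ref{lem:flat}(iii) with \eqref{eq:flat} and \eqref{eq:EF}, and use $(\omega/\pi)\log B\le B+\omega\log\omega$. Add to the right side the quantity $(u/\Lambda)\int_F(Z-u+Cu^{-2}B)$, which is nonnegative by \eqref{eq:high}. For large $u$ we have $\vartheta\omega_*^2N_{\rm d}\le\omega^2n/2$, and so
\begin{equation}
 \vartheta\omega_*^2N_{\rm d}\le(1+C\eps)\frac{\omega^3}{4\pi}|F|+2\int_FB+\Gamma_F,
 \label{eq:master}
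\end{equation}
where
\[
 \Gamma_F=\frac u\Lambda\int_F(Z-u)-\frac\omega\pi\int_F\log|Z'| .
\]

\medskip\noindent\textit{The cost of a given plateau.}\quad
Now let $F$ be a deterministic finite union of unit cells, and put $p=1+\eps$. By \eqref{eq:units}, $\Var\int_FZ\le\Lambda|F|$. Tilting by $\exp[(pu/\Lambda)\int_FZ]$ shifts $Z'$ by a deterministic function $g$. Thus
\[
 \E e^{p\Gamma_F}\le\exp\Big[-p(1-\eps)\frac{u^2}{2\Lambda}|F|\Big]\;
 \E\exp\Big[-\frac{p\omega}\pi\int_F\log|Z'+g|\Big].
\]
Take $m=\lceil p^2\omega/\pi\rceil$ and $\alpha=p\omega/(\pi m)\le1/p$. The last integral is the average of its Riemann sums over the translates of a lattice of spacing $1/m$. Almost every translate has $m|F|$ points in $F$. By Jensen's inequality and Lemma~\ref{lem:basic}(d), the last expectation is at most
\[
 \big(C_\eps v_m^{-\alpha/2}\big)^{m|F|}\le\exp\Big[p(1+C\eps)\frac{\omega^3}{12\pi}|F|\Big].
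\]
By \eqref{eq:Y}, the $L^{p/(p-1)}$ norm of $\exp(2\int_FB)$ is at most $e^{C_\eps|F|}$. By H\"older's inequality, the exponential of the right side of \eqref{eq:master} therefore has mean at most
\[
 \exp\Big\{|F|\Big[(1+C\eps)\Big(\frac{\omega^3}{4\pi}+\frac{\omega^3}{12\pi}\Big)-(1-\eps)\frac{\omega_*^3}{3\pi}\Big]\Big\}.
\]
Since $\omega/\omega_*$ is fixed and less than one, this is at most $e^{-c'u^2|F|}$ for some $c'>0$ when $\eps$ is small.

\medskip\noindent\textit{Summation.}\quad
Sum over all $F$ whose components meet $I$, including $F=\emptyset$ for the case $N_{\rm d}=0$. At most $|I|+j+1$ integer intervals of length $j$ meet $I$. Hence
\[
 \log\E e^{\vartheta\omega_*^2N_{\rm d}}\le\sum_{j\ge1}(|I|+j+1)e^{-c'u^2j}=o(1)\,(1+|I|).\qedhere
\]
\end{proof}

\subsection{Construction of a plateau}
\label{sec:lower}

\begin{proposition}
\label{prop:lower}
Assume (B). As $u\to\infty$, uniformly for $T\ge u^{3/2}$, the probability that $(0,T)$ contains at least $\omega_*T/(2\pi)-2$ maxima above $u$ is at least
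\[
 \exp\Big[-(1+o(1))\frac{\omega_*^3T}{2\pi}\Big].
\]
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$. By \eqref{eq:H}, for large $u$ there is $\omega\in[\omega_*,(1+\eps)\omega_*]$ with $|\hat\mu(\omega)|\ge e^{-\eps\omega^2}$. Put $A=|\hat s(\omega)|$ and
\[
 \psi(x)=\Big[\frac{u+1}{\sqrt\Lambda}+\cos\big(\omega x-\arg\hat s(\omega)\big)\Big]\mathbf 1\{-C_1\omega^2\le x\le T+C_1\omega^2\}.
\]
If $C_1$ is large, the exponential decay of $s$ shows that $(s*\psi)(t)$ is within $A/4$ of $u+1+A\cos\omega t$ on $[0,T]$. Since $\omega^2=o(T)$, we have $\|\psi\|_2^2/2=(1+o(1))\,\omega_*^3T/(3\pi)$.

Let $n=\lfloor\omega T/\pi\rfloor+1$. Let $\mathcal S$ be the symmetric set of functions $f$ with $|f(j\pi/\omega)|\le A/4$ for $0\le j<n$. If $Z-s*\psi\in\mathcal S$, then $Z(j\pi/\omega)$ is above $u+1$ for even $j$ and below $u+1$ for odd $j$. This produces the required maxima. By the Cameron--Martin formula and symmetry,
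\begin{equation}
 \Pr(Z-s*\psi\in\mathcal S)\ge e^{-\|\psi\|_2^2/2}\Pr(Z\in\mathcal S).
 \label{eq:CM}
\end{equation}

Let $\Sigma$ be the covariance matrix of the $n$ sampled values. By Anderson's inequality, adding independent $N(0,A^2)$ noise to each value can only lower the probability of $\mathcal S$. Bounding the resulting density from below on the cube gives
\[
 \Pr(Z\in\mathcal S)\ge c^n\det(\mathrm{Id}+\Sigma/A^2)^{-1/2}.
\]
The matrix $\Sigma$ is Toeplitz. By \eqref{eq:units}, its symbol is at most $C\omega e^{-\omega^2\theta^2/(2\pi^2)}$ for $|\theta|\le\pi$. So for large $u$ the symbol of $\mathrm{Id}+\Sigma/A^2$ is at most $e^{L(\theta)}$, where
\[
 L(\theta)=3\eps\omega^2+\frac{\omega^2}2\Big(1-\frac{\theta^2}{\pi^2}\Big).
\]
The Fourier coefficients of $L$ are $L_0=(1/3+3\eps)\omega^2$ and $L_j=O(\omega^2/j^2)$.

Let $D_n$ be the $n\times n$ Toeplitz determinant with symbol $e^L$. By the strong Szeg\H{o} theorem \cite[Chs.~2 and 6]{Simon}, $D_ne^{-nL_0}$ increases to $\exp\sum_{j\ge1}j|L_j|^2$. Hence $\log D_n\le nL_0+C\omega^4$. Since $\omega^2=o(n)$,
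\[
 \Pr(Z\in\mathcal S)\ge\exp\Big[-(1+C\eps)\frac{\omega_*^3T}{6\pi}\Big].
\]
Insert this in \eqref{eq:CM} and let $\eps\to0$.
\end{proof}

\subsection{Location of the nearest zero}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $y_*=c_*u^{4/3}$, and let $\eps\in(0,1)$. Subcriticality does not depend on the unit of length. By Proposition~\ref{prop:upper}, Proposition~\ref{prop:disc} applies to $R=e^{(1-\eps/2)y_*}$ with $p$ close to one. Cauchy's estimate on the circle $|z-1|=e^{(1-\eps)y_*}$ gives \eqref{eq:kn}. This also gives the upper bound in \eqref{eq:rate}.

For the lower bound let $T\ge u^2$, $R_1=e^{(1+\eps)y_*}$ and $R_2=e^{(1+2\eps)y_*}$. Suppose that $G$ has no zero in $|z-1|\le R_2$. By Lemma~\ref{lem:basic}(e), $\log|G|\le CR_2^8T$ in that disc. The Borel--Carath\'eodory inequality then gives
\[
 |\log G|\le Te^{Cu^{4/3}}\qquad\text{for }|z-1|\le R_2/2 .
\]
By \eqref{eq:small}, $|\log G|\le CTe^{-u^2/3}$ for $|z-1|\le1$. The ratio $\log R_1/\log(R_2/2)$ stays below a constant less than one. Hadamard's three-circles theorem therefore gives
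\[
 \log G(R_1)\le T\exp(-c_\eps u^2+Cu^{4/3})\le T .
\]
On the other hand, Proposition~\ref{prop:lower} gives $\log G(R_1)\ge c\,\eps u^2T$. For large $u$ this is a contradiction. So the radius of convergence is at most $R_2$.
\end{proof}

The same constant governs a real probability.

\begin{corollary}[Price of a crowded search]
Assume (B) and fix a density $d>0$. As $u\to\infty$, uniformly for $T\ge u^3$,
\[
 -\log\Pr(N_u\ge dT)=(c_*+o(1))\,u^{4/3}\,dT .
\]
\end{corollary}

\begin{proof}
Markov's inequality and Proposition~\ref{prop:upper} bound the probability from above. For the lower bound, work in the units of Eq.~\eqref{eq:units} and apply Proposition~\ref{prop:lower} to a subinterval of length $2\pi(dT+2)/\omega_*$. For large $u$ this length lies between $u^{3/2}$ and $T$.
\end{proof}

A Poisson process with the same mean would give $u^2/2$ in place of $c_*u^{4/3}$.

\section{Conclusions}
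\label{sec:concl}

For one-dimensional searches with templates satisfying (A), the factorial-cumulant expansion of the global $p$-value is an exact convergent series above a template-dependent threshold. That threshold does not grow with the search range. Per unit length, all corrections together are exponentially smaller than the Poisson term.

For templates satisfying (B) and search lengths $T\ge u^2$, the small parameter of the expansion is $\exp[-(c_*+o(1))u^{4/3}]$. The constant involves both ends of the spectrum. The value at zero frequency fixes the cost of lifting the field, and the Gaussian decay at high frequency fixes the cost of exposing a ripple.

\subsection{Scope and open directions}

The thresholds $u_0$ are not explicit. The theorems therefore do not establish convergence at the particular values $1\le u\le3$ tabulated in \cite{Dorigo}. They also concern the untagged background-only count, and not the count in the presence of a signal.

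Exponential decay of the template is used in the estimate of the defects. An untruncated Breit--Wigner shape is therefore not covered, and it would need a different decoupling argument.

The proofs are one-dimensional. In $D$ dimensions, the balance of Sec.~\ref{sec:picture} suggests the exponent $4/(D+2)$ in place of $4/3$. We state this only as a conjecture.

\appendix
\section{Proof of the preliminary estimates}
\label{app}

We use the Borell--TIS inequality \cite{AT}: if a bounded centered Gaussian process has variances at most $v$, its supremum exceeds its expected supremum by $x$ with probability at most $e^{-x^2/(2v)}$. Write $\lambda_2=\Var Z'$ and $\lambda_4=\Var Z''$. Both are positive.

\medskip\noindent\textit{(a)}\quad
Consider $\sum_{i=1}^kZ(t_i)$, with $t_i$ ranging over the $i$th cell. The covariance of $Z$ decays exponentially, so this process has variance at most $Ck$. Its expected supremum is also at most $Ck$. On the event in question its supremum is at least $uk$. Apply Borell--TIS.

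\medskip\noindent\textit{(b)}\quad
The first bound is Rice's upcrossing bound. For the second, let $t<t'$ be two maxima above $u$, and fix a small $\eta>0$.

If $t'-t\ge\eta$, then $[Z(t)+Z(t')]/2>u$. The variance of this variable is bounded by a constant less than one, because the correlation is less than one away from the origin and tends to zero.

If $t'-t<\eta$, then $Z''(t'')\ge0$ for some $t''\in[t,t']$, since a strictly concave function has only one local maximum. So $Z(t)+(\lambda_2/\lambda_4)Z''(t'')>u$. At $t''=t$ this variable has variance $1-\lambda_2^2/\lambda_4$. For small $\eta$ its variance is therefore again bounded by a constant less than one.

In both cases apply Borell--TIS on each pair of unit cells meeting $I$, and sum.

\medskip\noindent\textit{(c)}\quad
We may assume $\eta\le1$. If $\mar(Z)\le\eta$, there are two possibilities. The first is that $|Z-u|$ or $|Z'|$ is at most $2\eta$ at an endpoint, which has probability at most $C\eta$. The second is that at some point both entries of $(Z-u,Z')$, or both entries of $(Z',Z'')$, have modulus at most $2\eta$.

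Outside an event of probability $CK\eta^{1/4}$, the first three derivatives of $Z$ are bounded by $\eta^{-1/4}$ on the interval. The two entries are then at most $3\eta^{3/4}$ at some point of a grid of mesh $\eta$. Each pair consists of independent nondegenerate Gaussian variables. So this has probability at most $C(K/\eta)\eta^{3/2}$.

\medskip\noindent\textit{(d)}\quad
Let $v_m$ be the variance of $Z'(0)$ given $Z'(-j/m)$ for all $j\ge1$. Order the $t_i$ increasingly. Given its predecessors, each $Z'(t_i)+g(t_i)$ is Gaussian with variance at least $v_m$. Its conditional absolute moment of order $-\alpha$ is thus at most $C_\alpha v_m^{-\alpha/2}$, with $C_\alpha$ bounded when $\alpha$ stays away from one. Iterating gives the inequality.

The sampled sequence has spectral density at least $m(m\theta)^2|\hat s(m\theta)|^2$ on $[-\pi,\pi]$. The Kolmogorov--Szeg\H{o} formula \cite[Ch.~2]{Simon} gives
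\[
 \log v_m\ge\frac1{2\pi}\int_{-\pi}^{\pi}\log\big[m^3\theta^2|\hat s(m\theta)|^2\big]\,d\theta .
\]
The right side is finite, because $\hat s$ is real-analytic and not identically zero. Under (B) with $\sigma^2=1/2$, Eqs.~\eqref{eq:H} and \eqref{eq:units} show that it equals $-\pi^2m^2/6+o(m^2)$.

\medskip\noindent\textit{(e)}\quad
Choose an integer $m$ with $r=R^4/m\le w/2$. For $t\in F\cap m^{-1}\mathbb Z$, let $n_t$ be the number of zeros of $Z'$ within $1/m$ of $t$, and let $S_t=\max_{|\zeta-t|\le r}|Z'(\zeta)|$. Jensen's formula gives $R^{4n_t}\le S_t/|Z'(t)|$. By Cauchy--Schwarz,
\[
 \big(\E R^{N'(F)}\big)^2\le\E\prod_tS_t^{1/2}\cdot\E\prod_t|Z'(t)|^{-1/2}.
\]
The second factor is bounded by (d). For the first, \eqref{eq:env} gives $S_t\le CU_t$ with $U_t=\sum_jY_je^{-a|t-j|}$. Now use $U_t^{1/2}\le e^{U_t}$ and \eqref{eq:Y}.

Under (B), $Z'$ is entire and we may take $m=1$. Then $S_t\le e^{CR^8}U_t$, which gives $C_R=CR^8$. \qed

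\end{document}
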